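\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\Bern}{\operatorname{Bern}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\E}{\mathbb E}
\newcommand{\MM}{\mathfrak M}

\begin{document}
\title{A Direct Proof of Minimax Quantile Lower Bounds\\ for Interactive Statistical Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimax quantiles measure how small a loss can be guaranteed at a given confidence level. Bongole, Zamani, Oechtering, and Skoglund bound them from below in interactive statistical decision making (ISDM) by high-probability versions of the Fano and Le Cam methods. We prove both theorems in full generality by integrating one pointwise inequality. The idea is to replace the indicator of success by a weight whose two means are exactly the Bernoulli parameters in the desired bound, so that no divergence has to be inverted. The proof assumes only that a convex function has supporting lines. It also yields their Gaussian privatization theorem and all five of their applications. The Le Cam theorem is obtained with the optimal Kullback--Leibler threshold, the privatization theorem without its regularity assumptions, and the three bandit bounds as cases of a single bound.
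\end{abstract}

\section{Introduction}

An algorithm with small expected loss may still fail badly on a small fraction of its runs. The minimax quantile accounts for such runs by asking which loss level can be guaranteed with probability $1-\delta$ under every model. Ma et al.\ \cite{ma} developed lower bounds for this quantity in estimation. Bongole et al.\ \cite{source} extended them to the ISDM framework of Chen et al.\ \cite{chen}, where the algorithm influences its own data, and then to problems with a mutual-information (MI) privacy constraint.

The main theorem of \cite{source}, as we read it, is the high-probability interactive Fano method \cite[Thm.~3]{source}. Every application there rests on it or on its two-point companion, the Le Cam method \cite[Thm.~4]{source}. The existing Fano proof compresses the model and the outcome to the indicator of a success event $E$. This bounds a Bernoulli divergence at the probabilities $p$ and $q$ of $E$ under the true law and a reference law. The theorem, however, concerns the divergence at prescribed levels $s$ and $t$. A second stage is therefore needed to pass from $(p,q)$ to $(s,t)$. The Le Cam theorem has a separate proof with two further imported inequalities.

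In this paper we remove the second stage. If $q\le t\le s\le p$ and $q<p$, then the weight
\[
w=t+\frac{s-t}{p-q}\,(\mathbf 1_E-q)
\]
lies in $[0,1]$, and its means under the two laws are $s$ and $t$. Averaging two supporting lines with weights $w$ and $1-w$ gives the required bound at once. The same computation proves the Le Cam theorem.

\subsection{Contributions}
\begin{itemize}
\item Section~II reviews the earlier proofs and credits the ideas we use. Section~III fixes the definitions.
\item Section~IV obtains the Fano and Le Cam theorems \cite[Thms.~3 and~4]{source} from one lemma.
\item Section~V deduces the privatization theorem \cite[Thm.~5]{source} by a substitution.
\item Section~VI recovers the five applications \cite[Thms.~6--10]{source}, and Section~VII concludes.
\end{itemize}
The appendix contains complete proofs.

\section{Related Work}

\subsection{Fano inequalities for $f$-divergences}

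Guntuboyina \cite{guntuboyina} proved $f$-divergence risk bounds by elementary convexity, and Chen, Guntuboyina, and Zhang \cite{cgz} treated general priors. Gerchinovitz, M\'enard, and Stoltz \cite{gms} organize such arguments into a reduction to Bernoulli laws followed by an estimate of the Bernoulli divergence. Their reduction allows any $[0,1]$-valued statistic, following Garivier et al.\ \cite{garivier}, and is derived from data processing and joint convexity.

\subsection{Quantile lower bounds with and without interaction}

The interactive Fano method is due to Chen et al.\ \cite[Thm.~2]{chen}. Their proof combines data processing with a monotonicity lemma for Bernoulli divergences, and \cite{source} adapts it. Bongole, Oechtering, and Skoglund \cite{further} allow a randomized bit that encodes a bounded transform of the loss. They still use the monotonicity lemma to recover the Fano method \cite[Cor.~1]{further}. Esposito \cite{esposito} derives non-interactive Fano and Le Cam quantile bounds from a common Neyman--Pearson converse. There too, the $f$-divergence form is reached by binary data processing and inversion.

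\subsection{Positioning of this paper}

The inequality in Lemma~\ref{lem:main} is not new, since it follows from the reduction in \cite[Sec.~4.1]{gms} and the monotonicity of Bernoulli divergences. The two devices in our proof are also classical. Mixing a test with a coin toss belongs to the comparison of binary experiments \cite{blackwell}. Supporting lines give the usual proof of Jensen's inequality and the variational formula for $f$-divergences \cite{nwj}. Our contribution is to fit the test to the target levels before using convexity. The Bernoulli reduction, done directly with two lines, is then the entire proof.

\section{The ISDM Framework and Quantile Criteria}

An ISDM instance consists of an outcome space $\mathcal X$, a model class $\mathcal M$, a class $\mathcal D$ of decision rules, and a loss $L:\mathcal M\times\mathcal X\to[0,\infty)$. A model $M$ and a rule $\ALG$ determine the law $P^{M,\ALG}$ of the outcome $X$. As is implicit in \cite{source}, the loss is measurable, $M\mapsto P^{M,\ALG}$ is a Markov kernel, and divergences averaged over a prior are measurable in $M$.

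\subsection{Notation}

Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$. Put $F(0,0)=0$ and, for $u,v>0$,
\[
F(u,v)=vf(u/v),\qquad F(0,v)=vf(0+),\qquad F(u,0)=u\lim_{z\to\infty}f(z)/z .
\]
If $P$ and $Q$ have densities $g$ and $h$ with respect to $\nu=P+Q$, then $D_f(P\|Q)=\int F(g,h)\,d\nu$. Singular laws and the value $+\infty$ are allowed. We write
\[
B_f(s,t)=D_f\bigl(\Bern(s)\|\Bern(t)\bigr)=F(s,t)+F(1-s,1-t),
\]
and $\kl(s\|t)$ for the binary relative entropy. The choices $f(z)=|z-1|/2$, $z\log z$, and $-\log z$ give $\TV(P,Q)$, $\KL(P\|Q)$, and $\KL(Q\|P)$, respectively.

Let $\mathcal L_f$ be the set of linear forms $\ell(u,v)=au+bv$ such that $az+b\le f(z)$ for all $z>0$. Since $f$ is the upper envelope of its supporting lines,
\begin{equation}\label{eq:lines}
F(u,v)=\sup_{\ell\in\mathcal L_f}\ell(u,v)\qquad(u,v\ge0).
\end{equation}
The appendix checks this standard formula, including its boundary values.

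\subsection{Minimax quantiles}

\begin{definition}[\cite{ma,source}]
For $\delta\in[0,1]$, the strict and lower minimax quantiles are
\begin{align*}
\MM(\delta)&=\inf_{\ALG\in\mathcal D}\,\sup_{M\in\mathcal M}\,\inf\bigl\{r\in[0,\infty]:P^{M,\ALG}(L(M,X)>r)\le\delta\bigr\},\\
\MM_-(\delta)&=\inf\Bigl\{r\in[0,\infty]:\inf_{\ALG\in\mathcal D}\,\sup_{M\in\mathcal M}P^{M,\ALG}(L(M,X)>r)\le\delta\Bigr\}.
\end{align*}
\end{definition}

If $r>\MM(\delta)$, some rule has $P^{M,\ALG}(L(M,X)>r)\le\delta$ for every $M$. Hence $\MM(\delta)\ge\MM_-(\delta)$, and all our lower bounds also hold for $\MM(\delta)$.

If $\MM_-(\delta)<\Delta$, some $r<\Delta$ belongs to the set defining $\MM_-(\delta)$. Therefore, for every $\gamma>\delta$,
\begin{equation}\label{eq:good}
\MM_-(\delta)<\Delta\quad\Longrightarrow\quad
\text{some rule has }P^{M,\ALG}(L(M,X)<\Delta)\ge1-\gamma\text{ for all }M.
\end{equation}

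\section{Quantile Lower Bounds in ISDM}

\subsection{From success probabilities to divergences}

We begin with the inequality behind all the bounds.

\begin{lemma}[Divergence at prescribed levels]\label{lem:main}
Let $M\sim\mu$, let $M\mapsto P_M$ be a kernel to $\mathcal X$, and let $Q$ be a law on $\mathcal X$. Suppose an event $E\subseteq\mathcal M\times\mathcal X$ has probability $p$ when $X\mid M\sim P_M$, and probability $q$ when $X\mid M\sim Q$. If $q\le t\le s\le p$, then
\[
\E_{M\sim\mu}D_f(P_M\|Q)\ge B_f(s,t).
\]
\end{lemma}

\begin{proof}[Proof sketch]
Integrate $F\ge w\ell+(1-w)\ell'$, with $w$ as in the introduction, and take the supremum over $\ell,\ell'\in\mathcal L_f$.
\end{proof}

\subsection{The interactive Fano method}

The next statement is \cite[Thm.~3]{source}, with the level $\epsilon$ renamed $\gamma$.

\begin{theorem}[High-probability interactive Fano]\label{thm:fano}
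Let $D_f$ be an $f$-divergence, $\mu$ a prior on $\mathcal M$, and $\Delta>0$. Write
\[
\bar\rho_{\Delta,Q}=\mathbb P_{M\sim\mu,\,X\sim Q}\bigl(L(M,X)\le\Delta\bigr),\qquad
d_{f,\gamma}(q)=\begin{cases}B_f(1-\gamma,q),&q\le1-\gamma,\\0,&q>1-\gamma.\end{cases}
\]
Let $\gamma^\star$ be the supremum of the $\gamma\in[0,1]$ for which some family $\{Q_\ALG\}_{\ALG\in\mathcal D}$ of laws on $\mathcal X$ satisfies
\begin{equation}\label{eq:fano}
\sup_{\ALG\in\mathcal D}\Bigl[\E_{M\sim\mu}D_f(P^{M,\ALG}\|Q_\ALG)-d_{f,\gamma}(\bar\rho_{\Delta,Q_\ALG})\Bigr]<0 .
\end{equation}
Then $\MM_-(\delta)\ge\Delta$ for all $\delta\in[0,\gamma^\star)$.
\end{theorem}

\begin{proof}[Proof sketch]
A rule as in \eqref{eq:good} would violate \eqref{eq:fano}, by Lemma~\ref{lem:main} with $(s,t)=(1-\gamma,\bar\rho_{\Delta,Q_\ALG})$.
\end{proof}

\subsection{The interactive Le Cam method}

For $\delta\in(0,\frac12)$, put
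\[
\Lambda_\delta=\log\frac1{4\delta(1-\delta)},\qquad
\kappa_\delta=\kl(1-\delta\|\delta)=(1-2\delta)\log\frac{1-\delta}{\delta}.
\]
The KL threshold in \cite[Thm.~4]{source} is $\Lambda_\delta$. The following theorem contains that result, because
\begin{equation}\label{eq:gap}
\kappa_\delta-\Lambda_\delta=2\bigl[\log2+\delta\log\delta+(1-\delta)\log(1-\delta)\bigr]=2\kl(\delta\|\tfrac12)>0 .
\end{equation}

\begin{theorem}[High-probability interactive Le Cam]\label{thm:lecam}
Let $\delta\in(0,\frac12)$, and let $M_1,M_2\in\mathcal M$ satisfy $L(M_1,x)+L(M_2,x)\ge2\Delta$ for all $x\in\mathcal X$. Then $\MM_-(\delta)\ge\Delta$ under either of the conditions
\[
\text{(a)}\ \sup_{\ALG\in\mathcal D}\TV(P^{M_1,\ALG},P^{M_2,\ALG})<1-2\delta,\qquad
\text{(b)}\ \sup_{\ALG\in\mathcal D}\KL(P^{M_1,\ALG}\|P^{M_2,\ALG})<\kappa_\delta .
\]
\end{theorem}

\begin{proof}[Proof sketch]
The two success events are disjoint, so Lemma~\ref{lem:main} applies with $(s,t)=(1-\gamma,\gamma)$.
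\end{proof}

\begin{remark}
Both thresholds are optimal. Take $\mathcal X=\{1,2\}$, two models, the loss $L(M_j,x)=2\Delta\mathbf 1\{x\ne j\}$, and a single rule with $P^{M_j,\ALG}(X=j)=1-\delta$. The two divergences equal $1-2\delta$ and $\kappa_\delta$, while $\MM_-(\delta)=0$. The constant $\kappa_\delta$ is familiar from sequential testing and best-arm identification \cite{kcg}.
\end{remark}

\subsection{Discussion}

The Fano proof in \cite{source} uses data processing, the formula for the divergence of joint laws with a common marginal, the monotonicity lemma \cite[Lemma~C.1]{chen}, and an inversion with two cases. The Le Cam proof there uses a thresholded loss, the two-point inequality \cite[Prop.~4]{chen}, a limit in the threshold, and the Bretagnolle--Huber inequality. Here the pointwise inequality \eqref{eq:point} takes the place of all these steps. None of the imported results is invoked, and the proof of Lemma~\ref{lem:main} never compares two values of a Bernoulli divergence.

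\section{MI Privacy and Gaussian Noise}

In \cite{source}, a rule is admissible at privacy budget $\varepsilon>0$ if its released outcome $X$ and the sensitive object $S$ satisfy $I(S;X)\le\varepsilon$ under every model. Theorems~\ref{thm:fano} and~\ref{thm:lecam} allow any class $\mathcal D$, so they include their private versions \cite[Cors.~3 and~4]{source}.

Under coordinatewise Gaussian privatization, each rule has a noise level $\sigma^2$. It sees the coordinates of $S$ only after independent $\mathcal N(0,\sigma^2)$ noise has been added. Let $\mathcal D$ be any class of such rules.

\begin{theorem}[Gaussian privatization]\label{thm:private}
Suppose every rule in $\mathcal D$ has $\sigma^2\ge\sigma_{\min}^2$. Let $c>0$ and $\phi:\mathbb R_+\to\mathbb R_+$. Suppose that for each $u>0$ there are $M_1,M_2\in\mathcal M$ such that, for all outcomes and all rules,
\[
L(M_1,x)+L(M_2,x)\ge2\phi(u),\qquad
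\KL(P^{M_1,\ALG}\|P^{M_2,\ALG})\le\frac{cu^2}{1+\sigma^2}.
\]
Then, for all $\delta\in(0,\frac12)$,
\[
\MM_-(\delta)\ge\phi\Bigl(\sqrt{(1+\sigma_{\min}^2)\Lambda_\delta/c}\Bigr).
\]
\end{theorem}

\begin{proof}[Proof sketch]
By \eqref{eq:gap}, Theorem~\ref{thm:lecam}(b) applies at the displayed value of $u$.
\end{proof}

\begin{remark}
In \cite[Thm.~5]{source}, this value of $u$ is approached from below, and $\phi$ is assumed nondecreasing and left-continuous. Neither assumption is needed here.
\end{remark}

\section{Applications}

The examples of \cite{source} share one observation scheme. A model is a vector $m$ of arm means. In round $i=1,\dots,T$, the rule chooses an arm $A_i$, possibly at random, from the history $H_{i-1}=(A_k,Y_k)_{k<i}$. A raw reward $R_i\sim\mathcal N(m_{A_i},1)$ is drawn, and the rule observes $Y_i=R_i+Z_i$ with independent noise $Z_i\sim\mathcal N(0,\sigma^2)$. The outcome $X$ is $H_T$, together with a final estimate if there is one.

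In the classical problem $\sigma=0$. In the private problem $S=(R_1,\dots,R_T)$, and a rule may use any $\sigma$ for which $\sup_m I(S;X)\le\varepsilon$. We treat both at once by setting
\[
V=1\quad\text{(classical)},\qquad V=1+\frac1{e^{2\varepsilon/T}-1}\quad\text{(private)}.
\]

\subsection{Gaussian mean estimation}

There is one arm, with mean $\theta\in\mathbb R$. The sample size is $T=n$ and the loss is $(\hat\theta-\theta)^2$.

\begin{corollary}[{\cite[Thms.~6 and~9]{source}}]\label{cor:mean}
For $\delta\in(0,\frac12)$, we have $\MM_-(\delta)\ge V\Lambda_\delta/(2n)$.
\end{corollary}

\begin{proof}[Proof sketch]
Use the pair $\theta=\pm u$ in Theorem~\ref{thm:private}.
\end{proof}

\subsection{$K$-armed Gaussian bandits}

Now $m\in[0,1]^K$, and the loss is the pseudo-regret $\sum_{i=1}^T(\max_j m_j-m_{A_i})$.

\begin{theorem}[Classical and private Gaussian bandits]\label{thm:bandit}
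For $K\ge2$, $T\ge1$, and $\delta\in(0,1-1/K)$,
\[
\MM_-(\delta)\ge\frac T2\min\left\{1,\sqrt{\frac{2KV}{T}\,\kl\Bigl(\frac1K\Big\|1-\delta\Bigr)}\right\}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
We use the family with one good arm, as in \cite{source} and earlier in \cite{auer}. At most one arm is pulled in more than half of the rounds, so Lemma~\ref{lem:main} applies with $(s,t)=(1-\gamma,1/K)$.
\end{proof}

\subsection{Comparison with the earlier bounds}

For $V=1$, Theorem~\ref{thm:bandit} is \cite[Thm.~8]{source} with the prefactor $(T-1)/2$ raised to $T/2$. Since $\kl(\frac12\|1-\delta)=\Lambda_\delta/2$, the case $K=2$ gives $\frac T2\min\{1,\sqrt{2V\Lambda_\delta/T}\}$. This is exactly the bound of \cite[Thms.~7 and~10]{source}. The private case with $K>2$ is not stated in \cite{source}.

\section{Conclusion and Future Work}

The Fano, Le Cam, and bandit bounds of \cite{source} correspond to three choices of $(s,t)$ in one inequality. That inequality has a direct proof once the success indicator is rescaled to have means $s$ and $t$. We have not addressed achievability. It would be interesting to determine when the private bound of Theorem~\ref{thm:bandit} is attained up to constants.

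\appendices
\section{Proofs of the Fano and Le Cam Theorems}

\begin{proof}[\textbf{Verification of \eqref{eq:lines}}]
Every $\ell\in\mathcal L_f$ satisfies $\ell\le F$. On the axes this follows by letting $z\to0$ or $z\to\infty$. Let $y\mapsto a_zy+b_z$ be a supporting line of $f$ at $z$. For $u,v>0$, the line at $z=u/v$ gives equality. For the axes, $a_z+b_z\le f(1)=0$ gives $b_z\ge f(z)/(1-z)$ when $z<1$, and $a_z\ge f(z)/(z-1)$ when $z>1$. These bounds tend to $F(0,1)$ as $z\to0$ and to $F(1,0)$ as $z\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:main}}]
Choose $\lambda\in[0,1]$ with $s-t=\lambda(p-q)$, and set
\[
w=t+\lambda(\mathbf 1_E-q)=s+\lambda(\mathbf 1_E-p).
\]
By the first expression, $w\ge t-q\ge0$, and $w$ has mean $t$ when $X\mid M\sim Q$. By the second, $w\le s+1-p\le1$, and $w$ has mean $s$ when $X\mid M\sim P_M$.

Fix $\ell,\ell'\in\mathcal L_f$. For each $M$, let $g$ and $h$ be the densities of $P_M$ and $Q$ with respect to their sum. Since $F\ge\ell$ and $F\ge\ell'$,
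\begin{equation}\label{eq:point}
F(g,h)\ge w\,\ell(g,h)+(1-w)\,\ell'(g,h).
\end{equation}
Integrate over $x$ and then over $M\sim\mu$. As $\ell$ and $\ell'$ are linear, the result is
\[
\E_{M\sim\mu}D_f(P_M\|Q)\ge\ell(s,t)+\ell'(1-s,1-t).
\]
By \eqref{eq:lines}, the supremum of the right side over $\ell$ and $\ell'$ is $B_f(s,t)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:fano}}]
Choose $\gamma>\delta$ and a family $\{Q_\ALG\}$ satisfying \eqref{eq:fano}. Suppose $\MM_-(\delta)<\Delta$, and take the rule $\ALG$ from \eqref{eq:good}. With $P_M=P^{M,\ALG}$ and $Q=Q_\ALG$, the event $E=\{L\le\Delta\}$ has $p\ge1-\gamma$ and $q=\bar\rho_{\Delta,Q_\ALG}$. Hence
\[
\E_{M\sim\mu}D_f(P^{M,\ALG}\|Q_\ALG)\ge d_{f,\gamma}(q).
\]
Indeed, if $q\le1-\gamma$, this is Lemma~\ref{lem:main} with $(s,t)=(1-\gamma,q)$. Otherwise the right side is $0$, and it is the lemma for the empty event with $s=t=0$. The inequality contradicts \eqref{eq:fano}.
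\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lecam}}]
Write $P_j=P^{M_j,\ALG}$. With $f(z)=|z-1|/2$ in (a) and $f(z)=z\log z$ in (b), the hypothesis says that
\[
\sup_{\ALG\in\mathcal D}D_f(P_1\|P_2)<B_f(1-\gamma,\gamma)
\]
at $\gamma=\delta$. By continuity it holds for some $\gamma\in(\delta,\frac12)$. Suppose $\MM_-(\delta)<\Delta$, and take the rule from \eqref{eq:good}. The events $E_j=\{x:L(M_j,x)<\Delta\}$ are disjoint by separation, so
\[
P_2(E_1)\le\gamma\le1-\gamma\le P_1(E_1).
\]
Lemma~\ref{lem:main}, with $\mu$ the point mass at $M_1$ and $Q=P_2$, gives $D_f(P_1\|P_2)\ge B_f(1-\gamma,\gamma)$, a contradiction.
\end{proof}

\section{Proofs of the Gaussian Bounds}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:private}}]
For $u=\sqrt{(1+\sigma_{\min}^2)\Lambda_\delta/c}$, every rule has KL divergence at most $\Lambda_\delta<\kappa_\delta$. Apply Theorem~\ref{thm:lecam}(b) with $\Delta=\phi(u)$.
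\end{proof}

The applications need two standard computations, which also appear in \cite{source}. In the private problem, expand $I(S;X)$ by the chain rule, keep only the terms for the $Y_i$, and replace $S$ by its component $R_i$ in the $i$th term. This gives
\[
\varepsilon\ge I(S;X)\ge\sum_{i=1}^TI(R_i;Y_i\mid H_{i-1},A_i)=\frac T2\log\Bigl(1+\frac1{\sigma^2}\Bigr),
\]
because $R_i$ is conditionally Gaussian with unit variance. The right side is infinite if $\sigma=0$. Thus $1+\sigma^2\ge V$, which also holds in the classical problem.

Next, the kernels of the rule, including that of a final estimate, cancel in the likelihood ratio between models $m$ and $m'$. The logarithm of this ratio is
\[
\sum_{i=1}^T\frac{(Y_i-m'_{A_i})^2-(Y_i-m_{A_i})^2}{2(1+\sigma^2)}.
\]
Under $m$, the conditional mean of $Y_i$ given $(H_{i-1},A_i)$ is $m_{A_i}$. Taking expectations yields the divergence decomposition (cf.\ \cite[Lemma~15.1]{ls})
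\begin{equation}\label{eq:kl}
\KL(P^{m,\ALG}\|P^{m',\ALG})=\frac1{2(1+\sigma^2)}\,\E^{m,\ALG}\sum_{i=1}^T(m_{A_i}-m'_{A_i})^2 .
\end{equation}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:mean}}]
For $\theta=\pm u$, the two losses sum to $2\hat\theta^2+2u^2\ge2u^2$, and \eqref{eq:kl} equals $2nu^2/(1+\sigma^2)$. Apply Theorem~\ref{thm:private} with $\phi(u)=u^2$, $c=2n$, and $\sigma_{\min}^2=V-1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:bandit}}]
Suppose the bound fails, and choose $\alpha$ strictly between $2\MM_-(\delta)/T$ and the minimum in the statement. Then $0<\alpha<1$, and by continuity some $\gamma\in(\delta,1-1/K)$ satisfies
\[
\frac{\alpha^2T}{2KV}<\kl\Bigl(\frac1K\Big\|1-\gamma\Bigr).
\]
Take the rule from \eqref{eq:good} with $\Delta=\alpha T/2$. Let $M_j$ give mean $\alpha$ to arm $j$ and mean $0$ to the others, and let $P_j$ be its outcome law. Let $\mu$ be uniform on $M_1,\dots,M_K$, and let $Q$ be the outcome law when all means are $0$.

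If $N_j$ counts the pulls of arm $j$, then $L(M_j,X)=\alpha(T-N_j)$. This is below $\Delta$ exactly when $N_j>T/2$, which holds for at most one $j$. The event $E=\{L<\Delta\}$ therefore has $q\le1/K\le1-\gamma\le p$. Lemma~\ref{lem:main} with $f=-\log$, followed by \eqref{eq:kl}, gives
\[
\kl\Bigl(\frac1K\Big\|1-\gamma\Bigr)\le\frac1K\sum_{j=1}^K\KL(Q\|P_j)
=\frac{\alpha^2}{2K(1+\sigma^2)}\sum_{j=1}^K\E_QN_j\le\frac{\alpha^2T}{2KV},
\]
a contradiction.
\end{proof}

\end{document}
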